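# The Price of Unlabeled Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

How much crime can an algorithm deter if nobody tells it which variables are evidence? I answer this question in the deterrence model of Chen and Sigstad (2022). Suppose a case file holds $H$ bits, and a court that could recognize evidence would deter everyone with a maximal sanction of one. With no labels, no experiments, and a maximal sanction of $H^\gamma$, where $\gamma>0$, the lowest crime rate that can be guaranteed converges to $\max\{1/2-\gamma,0\}$. Deterring any fixed share below one half takes sanctions of order only $\sqrt{\ln\ln H}$. Rules that never reward crime need sanctions of order $\sqrt H$ to deter any fixed share.

## 1 Introduction

A case file contains two kinds of information. *Evidence* is affected by the decision to commit a crime. *Fixed characteristics* would have been recorded either way. Both predict guilt, but only punishment that responds to evidence deters. Chen and Sigstad (2022) show that machine predictions can support optimal deterrence when the two kinds are labeled. They also point out that past cases cannot supply the labels, and they turn to human annotators.

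A court has another instrument, however: the size of the sanction. Since Becker (1968), severity has been understood as a substitute for detection. In this paper, I ask whether severity can also substitute for causal knowledge, and at what rate. The court knows the distribution of past cases perfectly. It announces one punishment rule, possibly drawn by lottery, and wants little crime whichever variables turn out to be evidence.

The answer changes abruptly at a crime rate of one half. The table gives the factor by which the maximal sanction must grow, in the worst case, when files hold $H$ bits.

| Target crime rate $\delta$ | Unrestricted rules | Rules that never reward crime |
|---|---|---|
| $1/2<\delta<1$ | $\Theta(\sqrt{\ln\ln H})$ | $\Theta(\sqrt H)$ |
| $0<\delta<1/2$ | $H^{1/2-\delta+o(1)}$ | $\Theta(\sqrt H)$ |

To see why, summarize each file by a score. Fixed characteristics spread the population over a range of up to about $\sqrt H$. Crime raises an agent's score by an unknown amount, whose magnitude may be anywhere between $1$ and $\sqrt H$. A sanction of size $H^\gamma$ can respond reliably only to magnitudes within a factor $H^\gamma$ of each other. On a logarithmic scale, these are a share $2\gamma$ of the possibilities. For the rest, the court can make punishment depend strongly on conduct, but the direction of the dependence is a coin toss. The crime rate is thus $(1-2\gamma)/2$. I show that this rate can be guaranteed for every distribution of case files, and that no algorithm can guarantee less.

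The conflict between prediction and deterrence is studied by Sanchirico (2001), Demougin and Fluet (2006), and Jung et al. (2020), all with courts that can tell conduct-related signals from personal traits. Apart from Chen and Sigstad, the closest work is Miller, Milli, and Hardt (2020), who reduce causal discovery to the design of good incentives. Shavit, Edelman, and Axelrod (2020) obtain causal information by deploying a sequence of rules. None of these papers determines what can be guaranteed while the causal structure remains unknown. In contract theory, Carroll and Meng (2016) give a foundation for linear contracts when the agent sees an additive shock before acting. Fixed characteristics resemble such a shock, but here punishment is capped and the court does not know which variables carry the shock. The value of concentrating incentives on a random, publicly announced group is familiar from Eeckhout, Persico, and Todd (2010).

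The proofs borrow two main tools. First, a sequence with few distinct values cannot increase at most scales (Charikar, Makarychev, and Makarychev 2007; Guruswami, Manokaran, and Raghavendra 2008). The sharp form in Lemma 1 follows the Hilbert matrix method of Kwapień and Pełczyński (1970) and Srinivasan and Yehudayoff (2023), and I claim no novelty for it. Second, my score is a clipped likelihood statistic in the tradition of Huber (1965). Lemma 2(i) is a version of one direction of the total variation estimate of Avital et al. (2026). Both are proved below.

Section 2 states the model and the main result. Section 3 gives the lower bounds, and Section 4 constructs rules that reach them. Section 5 considers rules that never reward crime, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 A Model of Punishment with Unlabeled Data

A case file $X\in\mathcal X$ is a finite vector of finite-valued variables. An unknown set $S$ of these variables is evidence. The others form the agent's type $F$. The evidence equals $Z_1$ if she commits the crime and $Z_0$ if she does not. Her profit from crime is $\Pi$. The variable $A\in\{0,1\}$, with $0<\Pr[A=1]<1$, is her choice in the training data, where her file is $X=(F,Z_A)$. An *environment* consists of $S$ and the joint distribution of these random variables.

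**Assumption 1.** $(Z_0,Z_1)\perp(F,\Pi,A)$.

This is Assumption 3 of Chen and Sigstad, extended to profits and past choices. Their proofs also use independence from past choices. I leave out their vanishing share of irrational criminals.

A punishment rule is a function $p:\mathcal X\to[0,r]$, where $r\ge1$. It gives type $f$ the *incentive*

$$D_p(f)=\mathrm E[p(f,Z_1)-p(f,Z_0)].$$

An agent is deterred if $\Pi\le D_p(F)$ and commits the crime otherwise. Write TV for total variation distance.

**Assumption 2.** $0<\Pi\le\tau\le\mathrm{TV}(Z_1,Z_0)$ *for a known constant* $\tau$.

This fixes the unit of punishment. A court with labels deters everyone by imposing a sanction of one whenever the evidence is more likely under guilt. Thus $r$ measures how far sanctions must be inflated for lack of labels.

**Definition 1.** A *label-free algorithm* maps $\tau$ and the distribution of $(A,X)$ to a lottery over punishment rules. The rule is drawn and published before agents act.

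### 2.1 What the Data Reveal

Let $P_a$ be the distribution of $X$ given $A=a$. Call a set of variables separable if it is independent of its complement under both $P_0$ and $P_1$. Two separable sets cut the file into four mutually independent pieces, so separable sets are closed under intersections and complements. The minimal nonempty ones therefore partition the file into *blocks* $X_1,\dots,X_n$, with $P_a=\bigotimes_iP_{ai}$.

By Assumption 1, $S$ is a union of blocks, and $Z_a$ has distribution $P_a^S=\bigotimes_{i\in S}P_{ai}$. Conversely, take any union of blocks $S$ with $\mathrm{TV}(P_1^S,P_0^S)\ge\tau$. Draw $(A,F)$ as in the data, draw $Z_a\sim P_a^S$ independently, and set $\Pi=\tau(1+A)/2$. This *canonical environment* reproduces the data. Its past choices are best responses to an earlier rule that gave everyone the incentive $\tau/2$.

### 2.2 The Lowest Guaranteed Crime Rate

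**Definition 2.** Files *hold $H$ bits* if $P_0$ and $P_1$ both have Shannon entropy at most $H$ bits. Let

$$\delta(H,r)=\inf_{\text{algorithms}}\ \sup_{\text{environments}}\ \Pr[\Pi>D_p(F)].$$

The infimum is over label-free algorithms with maximal sanction $r$. The supremum is over environments that satisfy Assumptions 1 and 2 and whose files hold $H$ bits. The probability is over the agent and the lottery.

The number of variables and the value of $\tau$ are unrestricted. The main result is the following.

**Proposition 1.** *Let $H\to\infty$ and $r=r(H)\ge1$.*

*(a) If $r/\sqrt{\ln\ln H}\to0$, then $\delta(H,r)\to1$.*

*(b) If $r/\sqrt{\ln\ln H}\to\infty$, then*

$$\delta(H,r)=\max\left\{\frac12-\frac{\ln r}{\ln H},\,0\right\}+o(1).$$

It follows from the four bounds in the next two sections. From here on, $H$ exceeds an absolute constant, and constants in $O(\cdot)$ are absolute.

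## 3 Limits to Deterrence

**Proposition 2.** $\displaystyle\delta(H,r)\ge\frac12-\frac{\ln r}{\ln H}-O\!\left(\frac{\ln\ln H}{\ln H}\right).$

The difficult data resemble text. An innocent agent's file is a list of roughly $H/\ln H$ words from a much larger vocabulary. Crime adds a particular set of $k$ words, but the court knows neither the set nor $k$. If we add random words to a typical file one at a time, it remains typical for almost $\sqrt H$ steps. Any two files along this chain could be the innocent and guilty files of one person. To deter most people, punishment must rise along the chain at most distances, which requires many distinct levels of punishment.

With a bounded sanction, even the coin toss is out of reach.

**Proposition 3.** $\displaystyle\delta(H,r)\ge1-O\!\left(\frac{r^2}{\ln\ln H}\right).$

Here the difficult evidence is noisy. Agents average over the noise, which flattens the rule they face. There are about $\ln\ln H$ sizes of the evidence set so different that each needs its own part of the variance of punishment. That variance is at most $r^2$ in total.

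## 4 Rules That Reach the Limits

All the rules in this section depend on the file through one score. Let $\operatorname{clip}$ denote truncation to $[-1,1]$, and define

$$u_i=\frac{P_{1i}-P_{0i}}{P_{1i}+P_{0i}},\qquad w_i=\operatorname{clip}(u_i/\tau),\qquad W(x)=\sum_{i=1}^n w_i(x_i),$$

with $0/0=0$. The score uses every block and needs no labels.

### 4.1 Deterring Half the Population

**Proposition 4.** *For every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that $\delta(H,r)\le1/2+\varepsilon$ whenever $r\ge c_\varepsilon\sqrt{\ln\ln H}$.*

The rule combines waves in the score, with different periods and random phases. Whatever the evidence is, some wave is likely to be long enough to survive its noise and short enough to register the crime. The incentive is then large in absolute value and symmetric about zero.

### 4.2 Deterring More Than Half

**Proposition 5.** *If $r\ge(\ln H)^{14}$, then*

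$$\delta(H,r)\le\max\left\{\frac12-\frac{\ln r}{\ln H},\,0\right\}+O\!\left(\frac{\ln\ln H}{\ln H}\right).$$

This rule has three parts. The first is a sawtooth with a random period: punishment climbs with the score, drops, and climbs again. When crime moves the score by much less than a period, few agents are near a drop, so the same range of sanctions is reused across the population. The second is a gentle ramp, which handles large moves. The third is a sum of waves that supplies a fair coin toss when the other two parts fail. The waves must be weak enough to leave a working sawtooth alone and strong enough to override one whose period is too short.

## 5 Rules That Never Reward Crime

The rules of Section 4 give some agents a negative incentive. Call an algorithm *safe* if $D_p(F)\ge0$ almost surely in every environment. Define $\delta_{\rm safe}$ by restricting Definition 2 to safe algorithms. Punishing when predicted guilt exceeds a threshold is safe, because each type then faces a threshold on the likelihood ratio of the evidence (Chen and Sigstad 2022, Proposition 4).

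**Proposition 6.** $1-O(r/\sqrt H)\le\delta_{\rm safe}(H,r)\le O(H/r^2)$.

On difficult data, the average incentive under any rule is at most of order $r/\sqrt H$. When this is small, a court can give many agents a substantial incentive only by giving others a negative one. At $r=H^{0.49}$, the best guaranteed crime rate tends to one percent, while the best safe guarantee tends to one hundred percent.

## 6 Conclusions

Severity can substitute for knowing what counts as evidence. Deterring nearly half the population requires sanctions that barely grow with the size of the file. Each further percentage point multiplies the required sanction by $H^{0.01+o(1)}$.

The rules that attain these bounds are not proposals for courts. They punish innocents heavily, a cost I have not tried to minimize, and they rely on the assumption that everyone would offend without an incentive. The results are asymptotic, the logarithmic factors are large, and I have not determined $\delta(H,r)$ when $r$ is a fixed multiple of $\sqrt{\ln\ln H}$. The lower bounds, however, apply to every algorithm trained on past cases alone, with any amount of data. They measure what human annotation of evidence can be worth.

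## A Proofs

Write $L=\ln H$. Both the lower and the upper bound use the function

$$\psi_m(x)=-2\sum_{k=1}^m\left(\frac1k-\frac1m\right)\sin kx .$$

It is a Fejér mean of the periodic sawtooth that equals $x-\pi$ on $(0,2\pi)$, so $|\psi_m|\le\pi$. Also $\psi_m'=1-K_m$, where the Fejér kernel $K_m$ is nonnegative, has mean one, and satisfies $K_m(x)\le\pi^2/(mx^2)$ for $0<|x|\le\pi$.

*Proof.* (Proposition 1). Part (a) follows from Proposition 3. In part (b), the lower bound is Proposition 2. For the upper bound, use Proposition 5 when $r\ge L^{14}$. When $r<L^{14}$, we have $\ln r/L=o(1)$, and Proposition 4 applies with any fixed $\varepsilon$ for large $H$. □

### A.1 Lower Bounds

**Lemma 1.** *Let $q\ge1$ and $y_t\in\{0,\dots,q\}$ for $t\in\mathbb Z/Q\mathbb Z$. Then*

$$\sum_{k=1}^m\left(\frac1k-\frac1m\right)\frac1Q\sum_t\operatorname{sgn}(y_{t+k}-y_t)\le\ln q+2 .$$

*Proof.* For $\lambda\in(0,\pi]$, let $g(t)=e^{\mathrm i\lambda y_t}$, with normalized Fourier coefficients $\hat g(j)$. By Parseval's identity,

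$$\sum_{k=1}^m\left(\frac1k-\frac1m\right)\frac1Q\sum_t\sin\big(\lambda(y_{t+k}-y_t)\big)=-\frac12\sum_{j\ne0}|\hat g(j)|^2\,\psi_m(2\pi j/Q).$$

The sum $\sum_{j\ne0}|\hat g(j)|^2$ is the variance of $g$. Since $|g|=1$ and $|g-1|\le\lambda q$, the right side is at most $\frac\pi2\min\{1,\lambda^2q^2\}$.

For every integer $d$,

$$\operatorname{sgn}(d)=\frac1\pi\int_0^\pi\sin(d\lambda)\cot(\lambda/2)\,d\lambda,$$

because $\sin(d\lambda)\cot(\lambda/2)=1+2\sum_{l=1}^{d-1}\cos l\lambda+\cos d\lambda$ when $d\ge1$. As $0\le\cot(\lambda/2)\le2/\lambda$, the sum in the lemma is at most

$$\int_0^\pi\min\{1,\lambda^2q^2\}\frac{d\lambda}\lambda=\frac12+\ln(\pi q)\le\ln q+2.\qquad\square$$

All lower bounds use the following *$(n,\eta)$ data*, with $\eta\le1/4$. The past choice $A$ is a fair coin. Given $A$, the file consists of $n$ independent bits, each equal to $A$ with probability $1-\eta$. Set $\tau=1-2\eta$. Every nonempty $S$ has a canonical environment, in which $\Pi\ge1/4$.

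All these environments give the algorithm the same input. It therefore suffices to bound the share deterred by a fixed rule $p$, averaged over a distribution of $S$ that does not depend on $p$. It also suffices to consider agents with $A=0$. For those with $A=1$, apply the same bound to the rule $x\mapsto r-p(\bar x)$, where the bar flips all bits. This rule gives type $\bar f$ the incentive $D_p(f)$.

*Proof.* (Proposition 2). We may assume $r\le\sqrt H$. Use the $(n,\eta)$ data, with

$$\eta=H^{-2},\qquad n=\lfloor H^3/(4L)\rfloor,\qquad m=\lfloor\sqrt H/L^3\rfloor,\qquad Q=\lceil mL\rceil .$$

The entropy of each $P_a$ is at most $n\eta\log_2(e/\eta)\le H$. For $1\le k\le m$, let $S$ be a uniformly random set of $k$ variables, and let $\beta_k$ be the probability that an agent with $A=0$ is deterred.

The evidence $Z_1$ is all ones except with probability at most $m\eta$, and likewise $Z_0$ is all zeros. So $D_p(f)$ is within $2rm\eta\le1/8$ of $p(f,\mathbf 1)-p(f,\mathbf 0)$. With $y=\lfloor8p\rfloor$, deterrence therefore requires $y(f,\mathbf 1)>y(f,\mathbf 0)$.

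Now draw $x^0\sim P_0$, and obtain $x^{t+1}$ from $x^t$ by changing a uniformly chosen zero to one, if any zero remains. For $t+k<Q$, compare the pairs

$$(x^t,x^{t+k})\qquad\text{and}\qquad\big((F,\mathbf 0),(F,\mathbf 1)\big).$$

In both, the first file is uniform given its number of ones, and the second is obtained by changing $k$ random zeros (all of them if there are fewer). The numbers of ones are $\min\{n,\mathrm{Bin}(n,\eta)+t\}$ and $\mathrm{Bin}(n-k,\eta)$.

By unimodality, shifting $\mathrm{Bin}(n,\eta)$ by one moves it in total variation by its largest atom, which is $O((n\eta)^{-1/2})$. The two pairs are thus within total variation distance $O(Q/\sqrt{n\eta})+k\eta=O(1/L)$.

Put $y_t=y(x^t)$ for $0\le t<Q$, and read indices modulo $Q$. At most a share $1/L$ of the pairs $(t,t+k)$ wrap around. Hence

$$\beta_k\le\frac12+\frac12\,\mathrm E\left[\frac1Q\sum_t\operatorname{sgn}(y_{t+k}-y_t)\right]+O(1/L).$$

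Draw $k$ with probability proportional to $1/k-1/m$. These weights sum to at least $\ln m-1=L/2-O(\ln L)$. By Lemma 1,

$$\mathrm E\beta_k\le\frac12+\frac{\ln(8r)+2}{2(\ln m-1)}+O(1/L)=\frac12+\frac{\ln r}L+O\!\left(\frac{\ln L}L\right).\qquad\square$$

*Proof.* (Proposition 3). Use the $(n,1/4)$ data with $n=\lfloor H\rfloor$, and let $X\sim P_0$. Let $S_\rho$ contain each variable independently with probability $\rho$, coupled so that the sets increase with $\rho$. Let $g_a^\rho$ be the expected punishment when the variables outside $S_\rho$ are held at their values in $X$ and those inside are redrawn from $P_a$. The incentive under evidence set $S_\rho$ is $g_1^\rho-g_0^\rho$. Put $v(\rho)=\mathrm E(g_0^\rho)^2\in[0,r^2]$.

Fix $\rho<\rho'$, and write $g_a=g_a^\rho$ and $h=g_0^{\rho'}$. Averaging $g_0$ over the variables in $S_{\rho'}$ gives $h$, so

$$\mathrm E(g_0-h)^2=v(\rho)-v(\rho').$$

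Each of $\mathrm Eg_a^2$ and $\mathrm E[g_ah]$ has the form $\mathrm E[p(Y)p(Y')]$, where the pairs $(Y_i,Y_i')$ are i.i.d. We compare $a=1$ with $a=0$.

- For $\mathrm Eg_a^2$, the pair is one draw from $P_{0i}$, repeated, with probability $1-\rho$. Otherwise it is two independent draws from $P_{ai}$. Changing $a$ to $1$ only moves mass $\rho/2$ from $(0,0)$ to $(1,1)$. Both cells have probability at least $1/16$, so the $\chi^2$ divergence is $O(\rho^2)$.
- For $\mathrm E[g_ah]$, changing $a$ alters each cell's probability by at most $\rho$. When $a=0$, the pair is two independent draws from $P_{0i}$ with probability $\rho'$, so each cell has probability at least $\rho'/16$. The $\chi^2$ divergence is $O(\rho^2/\rho')$.

By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the $n$-fold products are within total variation distance $O(\rho\sqrt{n/\rho'})$ in both cases. So $\mathrm E(g_1-h)^2$ is within $O(r^2\rho\sqrt{n/\rho'})$ of $\mathrm E(g_0-h)^2$, and

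$$\mathrm E(g_1-g_0)^2\le4\big(v(\rho)-v(\rho')\big)+O\big(r^2\rho\sqrt{n/\rho'}\big).$$

Let $k_j=2^{4^j}$, and let $J=\Theta(\ln\ln H)$ be the last index with $k_J\le n$. For $0\le j<J$, take $\rho=k_j/n$ and $\rho'=k_{j+1}/n$. The error term is $O(r^2/k_j)$, and the other terms telescope. For uniformly random $j$, the mean squared incentive is therefore $O(r^2/J)$.

Conditioning on a nonempty evidence set at most doubles this bound. By Markov's inequality, the incentive reaches $1/4$ with probability $O(r^2/J)$. □

### A.2 Properties of the Score

Fix an environment and a type $f$. Her score after choice $a$ is $b+V_a$, where $b=\sum_{i\notin S}w_i(f_i)$ and $V_a=\sum_{i\in S}w_i(Z_{a,i})$. Define

$$\Delta=\mathrm EV_1-\mathrm EV_0,\qquad\sigma^2=\operatorname{Var}V_0+\operatorname{Var}V_1,\qquad\ell=1+\sigma+\Delta,\qquad\nu=\Delta/\ell .$$

These quantities depend on $S$ and are used only in the analysis. For a function $\phi$ of the score and a frequency $\omega$, write

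$$D[\phi]=\mathrm E\phi(b+V_1)-\mathrm E\phi(b+V_0),\qquad\kappa(\omega)=|\mathrm Ee^{\mathrm i\omega V_1}-\mathrm Ee^{\mathrm i\omega V_0}|.$$

All phases $\theta$ below are independent and uniform on $[-\pi,\pi]$. The incentive from the wave $w\mapsto\cos(\omega w+\theta)$ is distributed as $\kappa(\omega)\cos\theta$.

**Lemma 2.**

*(i) $\Delta\ge\tau/3$ and $\Delta\ge\tau\sigma^2$. Consequently $\nu\ge\tau/6$ and $\Delta/(1+\sigma)^2\ge\tau/8$.*

*(ii) $W$ has variance at most $4H$ under each $P_a$. In particular, $\sigma^2\le8H$.*

*(iii) There is a random variable $T$ with $\mathrm E|T-\mathrm EV_a|\le2\ell$ for $a=0,1$, such that $D[\phi]=\Delta\,\mathrm E\phi'(b+T)$ for every Lipschitz $\phi$.*

*(iv) $\kappa(\omega)\le\omega\Delta$ for $\omega\ge0$; $\kappa(\omega)\ge\omega\Delta/2$ for $0\le\omega\le1/(4\ell)$; and $\kappa(\omega)\le7\nu$ for $0\le\omega\le1$.*

*Proof.* (i) Let $\mu_i=(P_{0i}+P_{1i})/2$, with expectation $\mathrm E_i$. The two distributions of block $i$ are $(1\pm u_i)\mu_i$, and $\mathrm E_iu_i=0$. Split $u_i$ into $u_i'=u_i\mathbf 1[|u_i|\le\tau]$ and $u_i''=u_i-u_i'$. Then $\Delta=\sum_{i\in S}\Delta_i$, where

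$$\Delta_i=2\mathrm E_i[u_iw_i]=2\mathrm E_i|u_i''|+2\mathrm E_i(u_i')^2/\tau .$$

Since $u_iw_i\ge\tau w_i^2$, we have $\sigma^2\le2\sum_{i\in S}\mathrm E_iw_i^2\le\Delta/\tau$.

Next, $|\mathrm E_iu_i'|\le\mathrm E_i|u_i''|$. Scale down the positive or the negative part of $u_i'$ to get $\tilde u_i$ with mean zero. Then $|\tilde u_i|\le|u_i'|$ and $\mathrm E_i|u_i-\tilde u_i|\le2\mathrm E_i|u_i''|$. Replacing $(1\pm u_i)\mu_i$ by $(1\pm\tilde u_i)\mu_i$ changes the distance between the two products over $S$ by at most $2\sum_{i\in S}\mathrm E_i|u_i''|\le\Delta$. The new products have Hellinger affinity

$$\alpha=\prod_{i\in S}\mathrm E_i\sqrt{1-\tilde u_i^2}\ \ge\ 1-\sum_{i\in S}\mathrm E_i\tilde u_i^2\ \ge\ 1-\tau\Delta/2,$$

so their distance is at most $\sqrt{1-\alpha^2}\le\sqrt{\tau\Delta}$. Assumption 2 gives $\tau\le\Delta+\sqrt{\tau\Delta}$, which forces $\Delta\ge\tau/3$. Finally, $\ell/\Delta\le(3+\sqrt3+1)/\tau$ and $(1+\sigma)^2\le2+2\sigma^2\le8\Delta/\tau$.

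(ii) If the most likely value under $P_{ai}$ has probability $z$, the variance of $w_i$ is at most $4(1-z)\le4\log_2(1/z)$. This is at most four times the entropy of the block. Variances and entropies add over blocks.

(iii) The construction resembles the zero-bias coupling of Goldstein and Reinert (1997). Blocks with $\Delta_i=0$ have $w_i=0$ and can be ignored. Since $w_i$ has the sign of $P_{1i}-P_{0i}$, the function

$$t\mapsto\big(P_{1i}[w_i>t]-P_{0i}[w_i>t]\big)/\Delta_i$$

is a probability density on $[-1,1]$. Let $T_i$ have this density, independently of everything else. For $s\in[0,1]$, let $V_s$ be the evidence score when the blocks are independent with distributions $(1-s)P_{0i}+sP_{1i}$. Let $V_s^{-i}$ omit block $i$. Then

$$\frac d{ds}\mathrm E\phi(b+V_s)=\sum_{i\in S}\Delta_i\,\mathrm E\phi'(b+V_s^{-i}+T_i).$$

Draw $s$ uniformly, draw $i$ with probability $\Delta_i/\Delta$, and put $T=V_s^{-i}+T_i$. Integrating over $s$ gives the identity. For each $s$, we have $|T-V_s|\le2$, $\operatorname{Var}V_s\le\sigma^2+\Delta^2/4$, and $|\mathrm EV_s-\mathrm EV_a|\le\Delta$. So $\mathrm E|T-\mathrm EV_a|\le2+\sigma+3\Delta/2\le2\ell$.

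(iv) By (iii), $\kappa(\omega)=\omega\Delta|\mathrm Ee^{\mathrm i\omega T}|$ and $1-2\ell\omega\le|\mathrm Ee^{\mathrm i\omega T}|\le1$. This gives the first two claims.

For the third, use $\cos x\le1-x^2/3$ on $[-2,2]$. If $Y,Y'$ are i.i.d. in $[-1,1]$ and $0<\omega\le1$, then

$$|\mathrm Ee^{\mathrm i\omega Y}|^2=\mathrm E\cos\big(\omega(Y-Y')\big)\le e^{-2\omega^2\operatorname{Var}Y/3}.$$

Apply this to each summand of $V_s^{-i}$, whose total variance is at least $\min\{s,1-s\}\sigma^2-1$. For $\sigma>0$, we get

$$|\mathrm Ee^{\mathrm i\omega T}|\le e^{1/3}\int_0^1e^{-\omega^2\sigma^2\min\{s,1-s\}/3}ds\le e^{1/3}\min\left\{1,\frac6{\omega^2\sigma^2}\right\}\le\frac4{\omega\sigma}.$$

Thus $\kappa\sigma\le4\Delta$. Since also $\kappa\le\Delta$ and $\kappa\le2$, we have $\kappa\ell\le7\Delta$. □

Let $\bar W_a$ be the mean of $W$ under $P_a$. For $R>0$, define the ramp

$$\zeta_R(w)=\sum_{a=0,1}\operatorname{clip}\big((w-\bar W_a)/R\big).$$

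**Lemma 3.** *$D[\zeta_R]\ge0$ for every type, and $D[\zeta_R]\ge\frac1{20}\min\{1,\Delta/R\}$ for all but a share $O(H/R^2)$ of agents.*

*Proof.* Each summand is nondecreasing, so it gives a nonnegative incentive by Lemma 2(iii). We may assume $1+\sigma\le R/100$, since otherwise $R=O(\sqrt H)$ and the second claim is trivial.

Among agents with $A=a$, the quantity $b+\mathrm EV_a-\bar W_a$ has mean zero and variance at most $4H$. Outside a share $O(H/R^2)$, its absolute value is at most $R/100$. Consider such an agent and the summand with index $a$.

If $\Delta\le R/10$, then $\mathrm E|b+T-\bar W_a|\le R/100+2\ell\le R/2$. So $b+T$ lies on the sloping part with probability at least $1/2$, and the incentive is at least $\Delta/(2R)$.

If $\Delta>R/10$, the summand rises by at least $1/10$ from $b+\mathrm EV_0$ to $b+\mathrm EV_1$. Replacing these means by $V_0$ and $V_1$ costs at most $2\sigma/R\le1/50$. □

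### A.3 Upper Bounds

*Proof.* (Proposition 4). We first construct a random function $\phi$, bounded by $O(\sqrt{\ln\ln H})$, such that

$$\Pr\big[|D[\phi]|\ge c\tau\big]\ge c\tag{1}$$

for every environment and type, with $c>0$ absolute. The function is chosen by a fair coin from $\phi_1$ and $\phi_2$ below. Put $\bar\sigma=8(1+\sigma)$.

*Case 1: $\Delta\le\bar\sigma^{3/2}$.* Use the bounded Weierstrass-type series

$$\phi_1(w)=\sum_{j\ge0}2^{-j/3}\cos(2^{-j}w+\theta_j).$$

Take $j$ with $4\ell\le2^j<8\ell$. By Lemma 2(iv), $2^{-j/3}\kappa(2^{-j})\ge\Delta/(32\ell^{4/3})$. In this case $\ell^{4/3}=O((1+\sigma)^2)$, so Lemma 2(i) makes this at least a constant times $\tau$. The incentives from the other terms are independent of this one and symmetric. So (1) holds for $\phi_1$.

*Case 2: $\Delta>\bar\sigma^{3/2}$.* Let $M_j=8^{(3/2)^j}$, and let $J=O(\ln\ln H)$ be the first index with $M_J\ge8(1+\sqrt{8H})$. Independently draw uniform signs $\epsilon_j$ and frequencies $\omega_j$ uniform on $[0,1/M_j]$. With $\chi_j(w)=\cos(\omega_jw+\theta_j)$, use the Riesz product

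$$\phi_2=\sqrt J\,\operatorname{Im}\prod_{j=1}^J\left(1+\frac{\mathrm i\epsilon_j\chi_j}{\sqrt J}\right).$$

Every subproduct has modulus at most $\sqrt e<2$, so $|\phi_2|\le2\sqrt J$.

The first $j\ge1$ with $M_j\ge\bar\sigma$ satisfies $j\le J$ and $M_j\le\bar\sigma^{3/2}<\Delta$. Replacing each $V_a$ by its mean changes $\mathrm Ee^{\mathrm i\omega_jV_a}$ by at most $\omega_j\sigma\le1/8$. Hence

$$\kappa(\omega_j)\ge2|\sin(\omega_j\Delta/2)|-1/4 .$$

The mean of $|\sin|$ over $[0,x]$ is at least $1/5$ for $x\ge1/2$. Therefore $\mathrm E|D[\chi_j]|=\frac2\pi\mathrm E\kappa(\omega_j)\ge1/20$.

Let $\Gamma$ be the product without factor $j$. Then

$$D[\phi_2]=\sqrt J\,D[\operatorname{Im}\Gamma]+\epsilon_jG,\qquad G=D[\chi_j\operatorname{Re}\Gamma].$$

Averaging over the other signs turns $\Gamma$ into $1$ and $G$ into $D[\chi_j]$, so $\mathrm E|G|\ge1/20$. Since $|G|\le4$, we have $|G|\ge1/40$ with probability at least $1/160$. For at least one value of $\epsilon_j$, $|D[\phi_2]|\ge|G|$. As $\tau\le1$, (1) holds for $\phi_2$.

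*Amplification.* Take $m$ with $(1-c)^m\le\varepsilon$. Let $\Phi=\sum_{k=1}^mU_k\phi^{(k)}$, where the $\phi^{(k)}$ are independent copies of $\phi$ and the $U_k$ are independent and uniform on $[-1,1]$. Except with probability $\varepsilon$, some copy has $|D[\phi^{(k)}]|\ge c\tau$. Given such copies, $D[\Phi]$ has density at most $1/(2c\tau)$. So $\Pr[|D[\Phi]|<\varepsilon c\tau]\le2\varepsilon$, and symmetry gives

$$\Pr\big[D[\Phi]\ge\varepsilon c\tau\big]\ge1/2-\varepsilon .$$

The rule $p=r/2+\Phi(W)/(\varepsilon c)$ takes values in $[0,r]$ when $c_\varepsilon$ is large enough. It deters each agent with probability at least $1/2-\varepsilon$. □

*Proof.* (Proposition 5). Put $C=\min\{r/L^{14},\sqrt H\}$ and $m=\lceil40L^2\rceil$. Draw $M\in[1,\sqrt H]$ with $\ln M$ uniform, and set $B=\min\{M,C\}$. Define

$$\begin{aligned}
\phi_{\rm saw}(w)&=L^7B\,\psi_m\!\left(\frac w{mM}+\theta\right),\\
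\phi_{\rm ramp}(w)&=L^{13}C\,\zeta_{L\sqrt H}(w),\\
\phi_{\rm wave}(w)&=\sum_{j\ge0:\ 2^j\le8\sqrt H}a_j\cos(2^{-j}w+\theta_j),\qquad a_j=\begin{cases}L^3&\text{if }2^j<L^6M\\L^{10}B&\text{if }2^j\ge L^6M.\end{cases}
\end{aligned}$$

There are at most $L$ waves. The sum $\phi$ of the three functions satisfies $|\phi|\le3L^{13}C\le r/2$, so $p=r/2+\phi(W)$ is a feasible label-free rule. By Lemma 2(i), an agent is deterred if $D[\phi]\ge6\nu$.

*Step 1: the ramp.* Discard the share $O(1/L^2)$ of agents excluded by Lemma 3. For any remaining agent, using $\nu\le1$,

$$D[\phi_{\rm ramp}]\ge\tfrac1{20}L^{12}C\nu\min\{1,\ell/\sqrt H\}.$$

All frequencies in the other two parts are at most one. Lemma 2(iv) gives

$$|D[\phi_{\rm saw}]|\le14(1+\ln m)L^7B\nu\le L^8B\nu,\qquad|D[\phi_{\rm wave}]|\le7L^{11}B\nu.\tag{2}$$

So the agent is deterred whenever $B\le C\min\{1,\ell/\sqrt H\}$. This always holds if $\ell\ge\sqrt H$. Assume from now on that $\ell<\sqrt H$.

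*Step 2: the sawtooth.* Fix $M\ge\ell$. By Lemma 2(iii),

$$D[\phi_{\rm saw}]=\frac{L^7B\Delta}{mM}\big(1-\mathrm E_YK_m(\theta'+Y)\big),\qquad Y=\frac{T-\mathrm EV_0}{mM},$$

where the shifted phase $\theta'$ is uniform on $[-\pi,\pi]$. Since $\mathrm E|Y|\le2/m$, we have $\Pr[|Y|>1/L]=O(1/L)$.

If $|\theta'|>2/L$ and $|Y|\le1/L$, then $K_m(\theta'+Y)\le\pi^2L^2/m\le1/4$. The remaining part, $\mathrm E_Y\big[K_m(\theta'+Y)\mathbf 1[|Y|>1/L]\big]$, has mean $\Pr[|Y|>1/L]$ over $\theta'$. By Markov's inequality, it exceeds $1/4$ with probability $O(1/L)$. Hence, with probability $1-O(1/L)$,

$$D[\phi_{\rm saw}]\ge\frac{L^5}{82}\cdot\frac{B\Delta}M.\tag{3}$$

*Step 3: the waves.* Use $\kappa\le7\nu$ for the waves with $2^j<L^6M$, and $\kappa(\omega)\le\omega\Delta$ for the others. This gives

$$|D[\phi_{\rm wave}]|\le7L^4\nu+2L^4\frac{B\Delta}M.\tag{4}$$

Now take $j$ with $4\ell\le2^j<8\ell$, so that $\kappa(2^{-j})\ge\nu/16$. Given $M$, the incentives from the waves are independent and symmetric. Moreover, $\cos\theta$ falls in any interval of length $x$ with probability $O(\sqrt x)$. Conditioning on the other waves shows that, for $y>0$,

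$$\Pr\big[D[\phi_{\rm wave}]\ge y\mid M\big]\ge\frac12-O\!\left(\sqrt{\frac y{a_j\nu}}\right).\tag{5}$$

*Step 4: averaging over $M$.* The ramp never lowers the incentive. Consider four ranges.

1. If $M\le C\ell/\sqrt H$, the agent is deterred by Step 1.
2. If $\ell\le M\le C\ell$, then $B\ell\ge M$, so $B\Delta/M\ge\nu$. By (3) and (4), she is deterred with probability $1-O(1/L)$.
3. If $M>C\ell$, the sawtooth's incentive is nonnegative with probability $1-O(1/L)$. By (5) with $y=6\nu$ and $a_j\ge L^3$, she is deterred with probability at least $1/2-O(1/L)$.
4. If $M\le\ell/L^6$, then $a_j=L^{10}B$. By (2) and (5) with $y=2L^8B\nu$, she is deterred with probability at least $1/2-O(1/L)$.

Any value not covered lies in $(\ell/L^6,\ell)$, which has probability $O(\ln L/L)$.

The first two ranges overlap in at most one point, since $C\le\sqrt H$. Within $[1,\sqrt H]$, their total logarithmic length is exactly $\ln C$. Indeed, if $C\ell\le\sqrt H$, the second range alone has this length. Otherwise the two lengths are $\ln(C\ell/\sqrt H)$ and $\ln(\sqrt H/\ell)$. These ranges thus have probability $2\ln C/L$, and the agent is deterred with probability at least

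$$\frac12+\frac{\ln C}L-O\!\left(\frac{\ln L}L\right).$$

Substituting the value of $C$ completes the proof. □

### A.4 Safe Algorithms

*Proof.* (Proposition 6). For the upper bound, use $p=r/2+(r/4)\zeta_R(W)$ with $R=r/240$. This rule is safe by Lemma 3. We may assume $r\ge80$, since otherwise the bound is trivial. All but a share $O(H/r^2)$ of agents then have an incentive of at least $\min\{r/80,3\Delta\}\ge\tau$.

The lower bound uses the standard covariance bound on influences. Take the $(n,1/4)$ data with $n=\lfloor H\rfloor$, and let $D_i$ be the incentive when $S=\{i\}$. Under either $P_a$, we have $\operatorname{Cov}(p(X),X_i)=\frac38\mathrm ED_i$. By the Cauchy–Schwarz inequality,

$$\frac1n\sum_i\mathrm ED_i=\frac8{3n}\operatorname{Cov}\Big(p(X),\sum_iX_i\Big)\le\frac8{3n}\cdot\frac r2\cdot\frac{\sqrt{3n}}4=\frac r{\sqrt{3n}}.$$

A safe algorithm makes every $D_i$ nonnegative, and deterrence requires $D_i\ge1/4$. By Markov's inequality, the share deterred, averaged over $i$ and the lottery, is at most $4r/\sqrt{3n}$. □
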